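\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=0.8in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\oD}{\overline{\mathcal{E}}}
\newcommand{\oP}{\overline{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Accelerating Metropolis dynamics on spin systems\\ via a single equi-energy involution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection sampler of Choi, Hird and Wang replaces a reversible chain $P$ by $\frac12(P+QPQ)$, where $Q$ is an energy-preserving involution. This paper determines how fast the sampler can be when $P$ is the single-site Metropolis chain on $d$ spins at a fixed temperature. We treat integer-valued Hamiltonians with bounded local interactions, either on a lattice or of zero-field Ising type on any graph of bounded degree. First, for all but a $2^{-d}$ fraction of the involutions, the relaxation time is optimal up to a constant among all reversible chains with bounded energy increments. Second, for these involutions on a lattice, the relaxation time and the inverse log-Sobolev constant are $\mathcal O(d)$, locally uniformly on an interval of temperatures, if and only if the specific heat is locally uniformly bounded there. For the Ising model on the two-dimensional torus, the relaxation time has order $d$ at every non-critical temperature and order $d\log d$ at the critical one. The Ising ferromagnet on any bounded-degree graph mixes in polynomially many steps at every temperature, and spin glasses decorrelate from stationarity in $\mathcal O(d)$ steps at most temperatures. Finally, an involution with the same guarantees can be evaluated in polynomial time whenever the energy levels can be approximately counted under pinning, as for planar and toroidal Ising models. On general graphs this is impossible unless $\mathrm{NP}=\mathrm{RP}$.
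\end{abstract}

\section{Introduction}

Let $\pi_\beta\propto e^{-\beta H}$ be a Gibbs distribution on $d$ spins and let $P_\beta$ be its single-site Metropolis chain. For an involution $\psi$ of the state space with $H\circ\psi=H$ and permutation matrix $Q=Q_\psi$, \citet{CHW} introduced the projection sampler
\begin{equation}\label{eq:intro}
\oP_\beta(Q)=\tfrac12(P_\beta+QP_\beta Q).
\end{equation}
They showed that projecting never decreases the spectral gap, proved an exponential speedup for a bimodal distribution on a path, and reported experiments on spin systems. Their work leaves three questions. How large can the speedup be on a genuine spin system? Which involutions achieve it? Can such an involution be computed, given that the state space is exponentially large?

We answer these questions for integer-valued local Hamiltonians on lattices, and for zero-field Ising models with bounded integer couplings on graphs of bounded degree (Definition \ref{def:model}). The inverse temperature stays in a fixed interval $[0,B]$ and $d$ is large. The results form three groups.

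\emph{Almost every involution is optimal.} In Section \ref{sec:random} we show that, for all but a $2^{-d}$ fraction of the involutions, the Dirichlet form of \eqref{eq:intro} dominates a constant multiple of that of exact resampling within the energy levels. We call such involutions good. One involution serves all $\beta\in[0,B]$. In Section \ref{sec:compare} we deduce that no reversible chain with bounded energy increments has a relaxation time smaller by more than a constant factor. This includes every sequence of alternating projections and every average over an energy-preserving group.

\emph{The specific heat decides the speed.} In Section \ref{sec:models} we prove that, on a lattice and for good involutions, the following are equivalent, locally uniformly on any open interval of temperatures:
\[
\Var_{\pi_\beta}(H)=\mathcal O(d)\quad\Longleftrightarrow\quad t_{rel}(\oP_\beta(Q))=\mathcal O(d)\quad\Longleftrightarrow\quad t_{LS}(\oP_\beta(Q))=\mathcal O(d).
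\]
Here $t_{LS}$ is the inverse log-Sobolev constant, so the worst-case mixing time is then $\mathcal O(d\log d)$. No symmetry, monotonicity, decay of correlations or uniqueness of the Gibbs state is assumed. For the Ising model on the two-dimensional torus we obtain the following relaxation times.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $\beta<\beta_c$ & $\beta=\beta_c$ & $\beta>\beta_c$\\
\midrule
$P_\beta$ \citep{Mar,LuS} & $\Theta(d)$ & $\Omega(d^{15/8})$ & $e^{\Omega(\sqrt d)}$\\
$\oP_\beta(Q)$, $\psi$ good (Theorem \ref{thm:ising}) & $\Theta(d)$ & $\Theta(d\log d)$ & $\Theta(d)$\\
\bottomrule
\end{tabular}
\end{center}
We also prove polynomial mixing for the ferromagnet on every bounded-degree graph. For all our models, including spin glasses, stationary correlations of bounded observables decay in $\mathcal O(d)$ steps outside a set of temperatures of arbitrarily small measure.

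\emph{Counting suffices for tuning.} In Section \ref{sec:tune} we build a good involution from $\mathcal O(d^2)$ random bits and a routine that approximately counts the configurations with a given energy and a given prefix. For Ising models on the plane or torus this involution can be evaluated in polynomial time. On general graphs no efficient construction exists unless $\mathrm{NP}=\mathrm{RP}$.

Our mixing bounds count steps of the chain and not arithmetic operations. A uniformly random involution is too large to store, and the counting routine of Section \ref{sec:tune} already yields a polynomial-time sampler by itself. The results therefore describe the power of projection samplers, and do not enlarge the class of models that can be sampled in polynomial time.

Section \ref{sec:setup} fixes the setting. The more technical proofs are gathered in Section \ref{sec:proofs}, and the Appendix lists the main notation.

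\subsection{Related Work}

For a uniform target, random permutations are known to give logarithmic mixing times \citep{CD,BHP,Dub}. Theorem \ref{thm:random} is a counterpart for Gibbs distributions. Here the permutation must respect energy levels of very different sizes, and the Metropolis chain need not have any move inside a level.

The sampler \eqref{eq:intro} was extended to group averages by \citet{CW} and \citet{CLW}. On spin systems, exponential speedups from averaging have been proved for the Curie--Weiss model \citep{CLW}, for a weakly interacting Ising star \citep{Choi}, and for mean-field models and certain rank-one perturbations \citep{BCR}. For the low-temperature Ising model on a torus, \citet{GS} obtain rapid convergence from a random ground state. These results use a symmetry or an order parameter of the model. Ours need neither.

The idea that resampling within energy levels leaves only a walk on the energy underlies the equi-energy sampler \citep{KZW}, decomposition bounds \citep{JSTV} and the orbit-space reduction of \citet{CLW}. We show that one deterministic involution can replace the resampling, and we then analyze the remaining walk. The lower bound by the specific heat is a standard test-function bound, familiar from \citet{LiS} for cluster dynamics. Theorem \ref{thm:lattice} provides a converse, in the spirit of the equivalence between spatial mixing and log-Sobolev inequalities for Glauber dynamics \citep{SZ}.

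Several techniques are borrowed. We use the matrix concentration inequality of \citet{HT}, the Hardy inequalities of \citet{Mic}, and the conditioning method of \citet{DT} for local limit theorems. Section \ref{sec:tune} uses arithmetic coding from approximate counts as in \citet{TVZ}, and limited independence in the trace method as in \citet{BL}.

\section{Spin systems and their energy levels}\label{sec:setup}

Let $\mathcal G$ be a graph of maximum degree at most $\Delta$ on a set $V$ of $d$ sites, and let $\X=\{1,\dots,q\}^V$. Write $x\sim y$ if $x$ and $y$ differ at exactly one site.

\begin{definition}[Lattice and Ising Hamiltonians]\label{def:model}
A function $H:\X\to\mathbb Z$ is \emph{local} if, for every site $v$, the increment of $H$ under a change of the spin at $v$ depends only on the old and new spin at $v$ and the spins of its neighbours, has modulus at most $\Delta$, and is not identically zero. A local $H$ is
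\begin{itemize}
\item a \emph{lattice Hamiltonian} if, for a fixed function $R$ and every $\varepsilon>0$, one can delete at most $\varepsilon d$ sites of $\mathcal G$ so that each remaining component has at most $R(\varepsilon)$ sites;
\item an \emph{Ising Hamiltonian} if the spins are $\pm1$ and $H(x)=-\sum_{vv'\in\mathcal G}J_{vv'}x_vx_{v'}$ with non-zero integers $J_{vv'}$.
\end{itemize}
\end{definition}

The first condition is hyperfiniteness. It holds for finite-range interactions on boxes and tori of any fixed dimension. It thus covers the Potts, Blume--Capel and nearest-neighbour $\pm J$ Edwards--Anderson models, with bounded integer fields and any boundary condition. Some arithmetic assumption is needed, since a generic real $H$ has no equi-energy pairs.

Throughout, $H$ is of one of these two types and $\beta\in[0,B]$. Positive constants $c,C$ may depend on $q,\Delta,R,B$ and on parameters fixed in a statement. They never depend on $d$, $H$ or $\psi$, and $d$ is assumed large in terms of the same parameters. We write $a\asymp b$ if $cb\le a\le Cb$.

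Let $\pi=\pi_\beta=e^{-\beta H}/Z(\beta)$, and put
\[
u(\beta):=\pi_\beta(H),\qquad \sigma^2(\beta):=\Var_{\pi_\beta}(H)=-u'(\beta),\qquad \X_E:=\{H=E\},\qquad m(E):=\pi(\X_E).
\]
The specific heat per site is $\beta^2\sigma^2(\beta)/d$. The lazy Metropolis chain $P=P_\beta$ has
\[
P(x,y)=\frac{e^{-\beta(H(y)-H(x))_+}}{2d(q-1)}\qquad(x\sim y),
\]
with the remaining mass on the diagonal. Let $\Psi(H)$ be the set of involutions $\psi$ of $\X$ with $H\circ\psi=H$. For $\psi\in\Psi(H)$ we set $Qf=f\circ\psi$ and abbreviate \eqref{eq:intro} to $\oP$.

For a $\pi$-reversible $M$ let $\D_M(f)=\langle f,(I-M)f\rangle_\pi$. In particular
\[
\oD(f):=\D_{\oP}(f)=\tfrac12\big(\D_P(f)+\D_P(Qf)\big).
\]
We denote by $t_{rel}(M)$ and $t_{LS}(M)$ the smallest constants in $\Var_\pi(f)\le t_{rel}\D_M(f)$ and $\Ent_\pi(f^2)\le t_{LS}\D_M(f)$. The worst-case total variation mixing time at distance $1/4$ is $t_{mix}(M)$. Since $\oP$ is lazy and $\min_x\pi(x)\ge e^{-Cd}$, the results of \citet{DSC} give
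\begin{equation}\label{eq:mix}
2t_{rel}(\oP)\le t_{LS}(\oP),\qquad t_{mix}(\oP)\le C\,t_{LS}(\oP)\log d .
\end{equation}

By locality, energy increments on disjoint and non-adjacent sets of sites add up. Choose greedily at least $cd$ sites at mutual distance at least $4$, and call their closed neighbourhoods \emph{blocks}. Given the spins $\omega$ outside the blocks, the blocks are independent, and $H$ is a constant plus one integer variable per block. Each of these variables is non-constant, has range at most $\Delta(\Delta+1)$, and takes each of its values with probability at least $c$. Hence
\begin{equation}\label{eq:blocks}
\Var_\pi(H\mid\omega)\asymp d,\qquad \sigma^2(\beta)\ge cd,\qquad \pi(H\mid\omega)\ge\min H+cd,\qquad cd\le\max H-\min H\le\Delta d .
\end{equation}
These bounds hold uniformly for $\beta$ in any fixed compact subset of $\mathbb R$.

We need two further facts, proved in Section \ref{sec:proofs}. The first says that every state can shift its energy by the same fixed amount in many different ways.

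\begin{proposition}[Shift kernel]\label{prop:shift}
There are an integer $1\le\ell\le C$, a real $E_0$ and a transition matrix $K$ on $\X$, all independent of $\beta$, with the following properties. The matrix $K$ moves $\X_E$ into $\X_{E'}$, where $E'=E+\ell$ if $E\le E_0$ and $E'=E-\ell$ if $E>E_0$. Moreover, for all $f$,
\begin{equation}\label{eq:K}
K(x,y)\le Cd^{-4},\qquad \sum_xK(x,y)\le C,\qquad \sum_{x,y}\pi(x)K(x,y)(f(x)-f(y))^2\le C\D_P(f).
\end{equation}
In particular $m(E')\ge c\,m(E)$.
\end{proposition}

A \emph{class} is a non-empty set of the form $H(\X)\cap(a+\ell\mathbb Z)$. The second fact says that a bounded number of spins control the class.

\begin{proposition}[Changing class]\label{prop:class}
There is $S\subseteq V$ with $|S|\le C$ such that, for each class $\Cl$, some map $\theta:\X\to\{H\in\Cl\}$ changes only spins in $S$ and is the identity on $\{H\in\Cl\}$. Consequently,
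\begin{equation}\label{eq:theta}
\pi(H\circ\theta=E)\le C\,m(E),\qquad m(\Cl)\ge c,\qquad \norm{f-f\circ\theta}_\pi^2\le Cd\,\D_P(f).
\end{equation}
\end{proposition}

\section{Almost every involution equilibrates the energy levels}\label{sec:random}

In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the unweighted Euclidean norm and inner product, and $\norm{\cdot}$ is the associated operator norm. Let $Q_E$ be the restriction of $Q$ to $\X_E$, and let $K_E$ be the $\X_E\times\X_{E'}$ block of $K$. By \eqref{eq:K} and the Schur test,
\begin{equation}\label{eq:Knorm}
\norm{K_E}^2\le C,\qquad |K_E^Te_x|^2\le Cd^{-4}\quad(x\in\X_E).
\end{equation}
Let $\rho\in(0,1/2]$ be an absolute constant, small enough for Step 1 in the proof of Theorem \ref{thm:tune}. An involution does not expand by itself. It is enough, however, that it acts like an expander on functions that have been smoothed by $K$.

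\begin{proposition}\label{prop:criterion}
Let $\psi\in\Psi(H)$. Suppose that for each $E\in H(\X)$ there is a symmetric transition matrix $T_E$ on $\X_E$ such that
\begin{equation}\label{eq:criterion}
|T_Ef|\le(1-\rho)|f|\ \text{ for all }f\perp\mathbf 1,\qquad \norm{K_E^T(Q_E-T_E)K_E}\le d^{-1/2}.
\end{equation}
Then there is a constant $C_0$ such that, for all $\beta\in[0,B]$ and all $f$,
\begin{equation}\label{eq:good}
\pi\big(\Var_\pi(f\mid H)\big)\le C_0\,\oD(f).
\end{equation}
\end{proposition}

\begin{proof}
Put $g=Qf$. Let $f_E$ be the restriction of $f$ to $\X_E$ minus its mean, and define $g_E$ likewise, so that $g_E=Q_Ef_E$. Let $a_E$ and $b_E$ be the restrictions of $f-Kf$ and $g-Kg$ to $\X_E$.

The symmetric matrix $A=Q_E-T_E$ annihilates constants and has norm at most $2$. The vectors $f_E-a_E-K_Ef_{E'}$ and $g_E-b_E-K_Eg_{E'}$ are constant. Therefore
\[
\langle g_E-b_E,A(f_E-a_E)\rangle=\langle g_{E'},K_E^TAK_Ef_{E'}\rangle\le d^{-1/2}|f_{E'}|^2 .
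\]
On the other hand, $\langle g_E,Af_E\rangle=|f_E|^2-\langle g_E,T_Ef_E\rangle\ge\rho|f_E|^2$. It follows that
\[
\rho|f_E|^2\le d^{-1/2}|f_{E'}|^2+2|f_E|(|a_E|+|b_E|)+2|a_E||b_E|,
\]
and hence
\[
\tfrac\rho2|f_E|^2\le d^{-1/2}|f_{E'}|^2+C(|a_E|^2+|b_E|^2).
\]
Multiply by $e^{-\beta E}/Z(\beta)$ and sum over $E$. The map $E\mapsto E'$ is at most two-to-one, and $e^{-\beta E}\le e^{B\ell}e^{-\beta E'}$. We obtain
\[
\big(\tfrac\rho2-2e^{B\ell}d^{-1/2}\big)\,\pi\big(\Var_\pi(f\mid H)\big)\le C\big(\norm{f-Kf}_\pi^2+\norm{g-Kg}_\pi^2\big).
\]
By Jensen's inequality and \eqref{eq:K}, the right side is at most $C(\D_P(f)+\D_P(g))=2C\oD(f)$.
\end{proof}

\begin{definition}
An involution $\psi\in\Psi(H)$ is \emph{good} if \eqref{eq:good} holds for all $\beta\in[0,B]$ and all $f$.
\end{definition}

To verify \eqref{eq:criterion} we use \citet[Theorem 2.7]{HT}. Consider a finite reversible continuous-time chain with rates $r(z,z')$, stationary law $\mu$ and spectral gap at least $1$. If $X(z)$ are symmetric $N\times N$ matrices with $\frac12\sum_{z'}r(z,z')(X(z')-X(z))^2\preceq vI$ for every $z$, then
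\begin{equation}\label{eq:HT}
\mu\big(\norm{X-\mu(X)}\ge\lambda\sqrt v\big)\le6Ne^{-\lambda}\qquad(\lambda>0).
\end{equation}

\begin{theorem}\label{thm:random}
A uniformly random $\psi\in\Psi(H)$ is good with probability at least $1-2^{-d}$.
\end{theorem}

\begin{proof}
Fix a level and put $n=|\X_E|$. If $n\le d^3$, let $T_E$ have all entries $1/n$. Then $\norm{Q_E-T_E}\le1$ and $\norm{K_E}^2\le Cnd^{-4}\le C/d$, so \eqref{eq:criterion} holds for every $\psi$.

Let $n>d^3$. The number $N_j$ of involutions of $\X_E$ with $j$ transpositions satisfies
\[
N_{j+1}/N_j=(n-2j)(n-2j-1)/(2j+2)\ge2\qquad(j\le n/3).
\]
Thus $j\ge n/4$ except with probability $C2^{-n/12}$. Condition on such a $j$, and let $T_E$ be the conditional mean of $Q_E$. It commutes with all permutations and has trace $n-2j$. So it acts on $\mathbf 1^\perp$ as the scalar $(n-2j-1)/(n-1)$, whose modulus is at most $1/2$.

Conditionally, $Q_E$ is a fixed involution conjugated by a uniform permutation. Apply to that permutation each transposition at rate $1/n$. This chain has spectral gap $1$ \citep{DSh}. The transposition of $x$ and $y$ is $\tau=I-aa^T$ with $a=e_x-e_y$, and
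\[
Q_E-\tau Q_E\tau=ab^T+ba^T,\qquad b:=Q_Ea-\tfrac12(a^TQ_Ea)a .
\]
The vectors $a,b$ have $\ell^1$-norm at most $4$, so $|K_E^Ta|^2$ and $|K_E^Tb|^2$ are at most $Cd^{-4}$ by \eqref{eq:Knorm}. We also have $bb^T\preceq2Q_Eaa^TQ_E+2aa^T$, and $(M+M^T)^2\preceq2(MM^T+M^TM)$ for any square matrix $M$. The squared increment of $X=K_E^TQ_EK_E$ is therefore bounded by
\[
Cd^{-4}K_E^T(aa^T+Q_Eaa^TQ_E)K_E .
\]
The sum of $aa^T$ over all pairs $\{x,y\}$ is at most $nI$. Hence \eqref{eq:HT} applies with $v=Cd^{-4}$ and $N\le q^d$, and the second condition in \eqref{eq:criterion} fails with probability at most $6q^de^{-cd^{3/2}}$. A union bound over the at most $\Delta d+1$ levels completes the proof.
\end{proof}

\section{Comparison with other samplers and reduction to the energy histogram}\label{sec:compare}

In this section and the next, $\psi$ is any good involution. Let $E_1<E_2$ belong to a class $\Cl$. Any $E\in(E_1,E_2)$ with the same residue is reached by upward shifts from $E_1$ if $E\le E_0$, and by downward shifts from $E_2$ otherwise. Thus $\Cl$ is an arithmetic progression with difference $\ell$, and
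\begin{equation}\label{eq:between}
m(E)\ge c\min\{m(E_1),m(E_2)\}\quad\text{whenever $E_2-E_1$ is bounded by a constant.}
\end{equation}
Define conductances and a birth-death form on $\Cl$ by
\[
\kappa(E):=\min\{m(E-\ell),m(E)\},\qquad \mathcal B_\Cl(h):=\sum_{E,\,E-\ell\in\Cl}\kappa(E)\big(h(E)-h(E-\ell)\big)^2 .
\]
By \eqref{eq:K}, $\mathcal B_\Cl(h)\le C\D_P(h\circ H)$.

Given $f$, let $h$ be any function with $\norm{f-h\circ H}_\pi^2\le C\oD(f)$. By \eqref{eq:good}, one choice is $h(E)=\pi(f\mid\X_E)$. Then $\D_P(h\circ H)\le2\D_P(f)+2\norm{f-h\circ H}_\pi^2\le C\oD(f)$. Comparing $f$ first with $h\circ H$ and then with $h\circ H\circ\theta$, we obtain from \eqref{eq:theta}, for every class $\Cl$,
\begin{equation}\label{eq:reduce}
\mathcal B_\Cl(h)\le C\oD(f),\qquad \Var_\pi(f)\le Cd\,\oD(f)+C\min_{a\in\mathbb R}\sum_{E\in\Cl}m(E)(h(E)-a)^2 .
\end{equation}

\subsection{Optimality of a single projection}

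\begin{theorem}\label{thm:optimal}
Fix $W\ge1$ and let $\psi$ be good. Let $M$ be any $\pi$-reversible transition matrix such that $|H(x)-H(y)|\le W$ whenever $M(x,y)>0$. Then
\[
cd\le c'\sigma^2(\beta)\le t_{rel}(\oP)\le C\,t_{rel}(M).
\]
\end{theorem}

\begin{proof}
Since $\D_M(H)\le W^2/2$, we have $t_{rel}(M)\ge2\sigma^2/W^2\ge cd$. The same argument applied to $\oP$, with $\Delta$ in place of $W$, gives the lower bounds.

For the upper bound, take $f,h$ as in \eqref{eq:reduce} and put $F=h\circ H\circ\theta$. By \eqref{eq:theta} and reversibility, the stationary flow of $M$ between $\{H\circ\theta=E_1\}$ and $\{H\circ\theta=E_2\}$ is at most $C\min\{m(E_1),m(E_2)\}$. It vanishes unless $|E_1-E_2|\le W+2\Delta|S|$. The Cauchy--Schwarz inequality and \eqref{eq:between} give $\D_M(F)\le C\mathcal B_\Cl(h)$. As $F=h\circ H$ on $\{H\in\Cl\}$,
\[
\min_a\sum_{E\in\Cl}m(E)(h(E)-a)^2\le\Var_\pi(F)\le C\,t_{rel}(M)\,\mathcal B_\Cl(h).
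\]
Now \eqref{eq:reduce} yields $t_{rel}(\oP)\le C(d+t_{rel}(M))\le C'\,t_{rel}(M)$.
\end{proof}

With $W=\Delta$, the competitors $M$ include all the alternating projections $R_n$ and $R_\infty$ of \citet{CHW} built from $\Psi(H)$. They also include $GPG$ and $(P+G)/2$, where $G$ resamples the state uniformly from its energy level.

\subsection{A log-Sobolev criterion in terms of the histogram}

Fix a width $W$. For real $E$, define the window and tail masses
\[
w(E):=\pi(|H-E|\le W),\qquad p(E):=\min\{\pi(H\le E+W),\ \pi(H\ge E-W)\}.
\]
We write $w_\beta$ when the temperature matters. Let $\phi(y):=y\sqrt{\log(e/y)}$ on $[0,1]$, with $\phi(0)=0$. This function is increasing and $\phi(y)/y$ is decreasing. If $y$ is the $\pi$-probability of an event, then $\phi(y)\le C\sqrt d\,y$.

\begin{proposition}\label{prop:window}
Let $E,E-\ell\in\Cl$, and let $p_\Cl(E)$ be the smaller of the masses of $\Cl\cap[E,\infty)$ and $\Cl\cap(-\infty,E)$. There is $\widetilde E$ with $|\widetilde E-E|\le C$ such that
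\[
\kappa(E)\ge c\,w(\widetilde E),\qquad p_\Cl(E)\le p(\widetilde E)+C\kappa(E).
\]
\end{proposition}

\begin{proof}
Suppose $E\le E_0$ and put $\widetilde E=E-\ell-W-\Delta|S|$. By upward shifts, the levels of $\Cl$ in $[\widetilde E-W-\Delta|S|,\,E-\ell]$ have total mass at most $C\kappa(E)$. The map $\theta$ sends $\{|H-\widetilde E|\le W\}$ into these levels, so \eqref{eq:theta} gives the first bound. The part of $\Cl$ in $[E,\infty)$ has mass at most $\pi(H\ge\widetilde E-W)$. The other part has mass at most $\pi(H\le\widetilde E+W)+C\kappa(E)$. This gives the second bound. If $E>E_0$, take $\widetilde E=E+W+\Delta|S|$ and use downward shifts.
\end{proof}

The next result turns a Gaussian isoperimetric inequality for the energy alone into a log-Sobolev inequality on all of $\X$. It is proved in Section \ref{sec:proofs}.

\begin{proposition}\label{prop:LS}
Let $\psi$ be good and $\Lambda\ge\sqrt d$. If $\phi(p(E))\le\Lambda w(E)$ for all real $E$, then $t_{LS}(\oP)\le C\Lambda^2$.
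\end{proposition}

\section{Application to statistical physics models}\label{sec:models}

We check the criterion with two local limit estimates, both proved in Section \ref{sec:proofs}.

\begin{proposition}\label{prop:sum}
Let $Y$ be a sum of at most $d$ independent, finitely valued variables, each with range at most $W/10$. For $E\ge\E Y$,
\[
\Prob(Y\ge E-W)\le\frac{Cd}{1+E-\E Y}\,\Prob(|Y-E|\le W).
\]
The symmetric bound holds for $E\le\E Y$.
\end{proposition}

\begin{proposition}\label{prop:local}
Fix $W\ge10\Delta(\Delta+1)$ and $A\ge1$. Let $\beta$ lie in a fixed compact subset of $\mathbb R$, and write $u=u(\beta)$, $\sigma=\sigma(\beta)$.
\begin{enumerate}
\item For $1\le t\le c\sqrt d$ and all $E$,
\[
w(E)\ge c\,d^{-1/2}e^{-Ct^2}\big[\pi(|H-E|\le t\sqrt d)-2e^{-ct^2}\big].
\]
In particular, if $\sigma^2\le Ad$, then $w(E)\ge c/\sqrt d$ whenever $|E-u|\le A\sqrt d$.
\item Let $\Phi$ be the standard normal distribution function, and suppose that
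\begin{equation}\label{eq:BE}
\sup_E\big|\pi(H\le E)-\Phi((E-u)/\sigma)\big|\le A\sqrt d/\sigma .
\end{equation}
Then $w(u)\ge c/\sigma$, and $w(E)\le C/\sigma$ for all $E$.
\end{enumerate}
\end{proposition}

Note that \eqref{eq:BE} holds trivially if $\sigma\le A\sqrt d$.

\subsection{Lattice systems and the specific heat}

\begin{proposition}\label{prop:lattice}
Let $H$ be a lattice Hamiltonian and $\psi$ be good. Fix $A\ge1$ and $\delta\in(0,1]$, and let $\Lambda\ge\sqrt d$. Suppose that for all $|\beta'-\beta|\le\delta$, the bound \eqref{eq:BE} holds at $\beta'$ and
\[
\sigma(\beta')\le\Lambda,\qquad |u(\beta')-u(\beta)|\le Ad\,|\beta'-\beta|^{1/2}.
\]
Then $t_{LS}(\oP_\beta(Q))\le C\Lambda^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:blocks} there is a constant $\eta>0$ such that every $E$ with $|E-u(\beta)|\le\eta d$ equals $u(\beta')$ for some $|\beta'-\beta|\le\delta$. We show that $\phi(p(E))\le C\Lambda w(E)$ for $E\ge u(\beta)$ and a suitable $W$. The other side is symmetric, and Proposition \ref{prop:LS} then applies.

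\emph{Distant energies, $E>u(\beta)+\eta d$.} Delete at most $\varepsilon d$ sites as in Definition \ref{def:model}, and condition on their spins $\xi$. Let $Z_\xi$ be the partition function restricted to configurations that agree with $\xi$. For $|\beta'-\beta|\le1$ we have $Z_\xi(\beta')\le Z(\beta')\le e^{C\varepsilon d}Z_\xi(\beta')$, with $C$ independent of $\varepsilon$. For $0<s\le\delta$, convexity of $\log Z_\xi$ and $\log Z$ gives
\[
\pi(H\mid\xi)\le\frac1s\log\frac{Z_\xi(\beta-s)}{Z_\xi(\beta)}\le u(\beta-s)+\frac{C\varepsilon d}{s}\le u(\beta)+Ad\sqrt s+\frac{C\varepsilon d}s .
\]
Choose $s$ and then $\varepsilon$ so that this is at most $u(\beta)+\eta d/2$. Put $W=10\Delta\max\{R(\varepsilon),\Delta+1\}$. Given $\xi$, the energy is a sum of independent contributions from the components. Applying Proposition \ref{prop:sum} and averaging over $\xi$, we get $p(E)\le Cw(E)$. Hence $\phi(p(E))\le C\sqrt d\,w(E)$.

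\emph{Nearby energies, $E=u(\beta-s)$ with $0\le s\le\delta$.} Write $\sigma=\sigma(\beta-s)$. We have
\[
\pi_\beta(x)=e^{-\mathcal I-s(H(x)-E)}\pi_{\beta-s}(x),\qquad \mathcal I:=\int_0^s\big(u(\beta-s)-u(\beta-t)\big)\,dt\in[0,s^2\Lambda^2].
\]
Apply Proposition \ref{prop:local}(2) at $\beta-s$, and sum a geometric series over consecutive windows. This gives
\[
w(E)\ge\frac{c\,e^{-\mathcal I}}{\sigma},\qquad p(E)\le Ce^{-\mathcal I}\min\Big\{1,\frac1{s\sigma}\Big\}\le\frac{2Ce^{-\mathcal I}}{1+s\sigma}.
\]
Using the monotonicity properties of $\phi$ and $\sigma\le\Lambda$, we conclude that
\[
\phi(p(E))\le\frac{Ce^{-\mathcal I}}{1+s\sigma}\sqrt{1+\mathcal I+\log(1+s\sigma)}\le Ce^{-\mathcal I}\,\frac{1+s\Lambda}{1+s\sigma}\le Ce^{-\mathcal I}\,\frac\Lambda\sigma\le C\Lambda w(E).\qedhere
\]
\end{proof}

\begin{theorem}[Bounded specific heat is necessary and sufficient]\label{thm:lattice}
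Consider a sequence of lattice Hamiltonians with common $q,\Delta,R$ and $d\to\infty$, each with a good involution. Let $\mathcal J\subseteq(0,B)$ be an open interval. The following are equivalent, each bound being uniform over $\beta$ in compact subsets of $\mathcal J$:
\[
\text{(i) }\sigma^2(\beta)=\mathcal O(d);\qquad\text{(ii) }t_{rel}(\oP_\beta(Q))=\mathcal O(d);\qquad\text{(iii) }t_{LS}(\oP_\beta(Q))=\mathcal O(d).
\]
When they hold, $t_{rel}\asymp t_{LS}\asymp d$ and $t_{mix}=\mathcal O(d\log d)$.
\end{theorem}

\begin{proof}
Under (i), the hypotheses of Proposition \ref{prop:lattice} hold with $\Lambda=C\sqrt d$, because \eqref{eq:BE} is trivial and $u/d$ is Lipschitz. This gives (iii). The other implications and the last assertion follow from \eqref{eq:mix} and Theorem \ref{thm:optimal}.
\end{proof}

\subsection{The two-dimensional Ising model}

Let $H(x)=-\sum_{vv'\in\mathcal G}x_vx_{v'}$ on the $L\times L$ torus, so that $d=L^2$, and let $\sinh2\beta_c=1$. In Section \ref{sec:proofs} we extract the following from the exact solution.

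\begin{proposition}\label{prop:kaufman}
Uniformly for $\beta$ in a compact subset of $(0,\infty)$, the bound \eqref{eq:BE} holds with a constant $A$, and
\[
\sigma^2(\beta)\le Cd\log\big(e+\min\{L,|\beta-\beta_c|^{-1}\}\big).
\]
Moreover, $\sigma^2(\beta_c)\ge cd\log d$.
\end{proposition}

\begin{theorem}\label{thm:ising}
For the Ising model on the two-dimensional torus, any good $\psi$ and any fixed $\beta\in(0,B]$,
\[
t_{rel}(\oP)\asymp t_{LS}(\oP)\asymp\begin{cases}d,&\beta\ne\beta_c,\\ d\log d,&\beta=\beta_c.\end{cases}
\]
The mixing time is $\mathcal O(d\log d)$ for $\beta\ne\beta_c$ and $\mathcal O(d\log^2d)$ for $\beta=\beta_c$.
\end{theorem}

\begin{proof}
Integrating the variance bound gives $|u(\beta')-u(\beta)|\le Cd|\beta'-\beta|^{1/2}$ near $\beta$. So Proposition \ref{prop:lattice} applies for small $\delta$, with $\Lambda^2=Cd$ if $\beta\ne\beta_c$ and $\Lambda^2=Cd\log d$ if $\beta=\beta_c$. The lower bounds come from Theorem \ref{thm:optimal}, and the mixing bounds from \eqref{eq:mix}.
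\end{proof}

\subsection{Ferromagnets on arbitrary graphs of bounded degree}

\begin{theorem}\label{thm:ferro}
Let $H$ be an Ising Hamiltonian with all couplings equal to $1$, and let $\psi$ be good. Then $t_{mix}(\oP)\le d^C$ for every $\beta\in[0,B]$, where $C$ depends only on $\Delta$ and $B$.
\end{theorem}

\begin{proof}
Let $N$ be the number of edges, so that $\min H=-N$, and take $W=10\Delta(\Delta+1)$. By Proposition \ref{prop:LS} and \eqref{eq:mix}, it suffices to prove $p(E)\le d^Cw(E)$ for all $E$. We use that $\pi_\beta(H\ge E-W)/w_\beta(E)$ is non-increasing in $\beta$, while $\pi_\beta(H\le E+W)/w_\beta(E)$ is non-decreasing.

\emph{High energies, $E\ge0$.} The Poincar\'e inequality on the hypercube gives $\pi_0(H>E)\pi_0(H\le E)\le Cd\,w_0(E)$. Since $H$ is integer-valued with $\pi_0(H)=0$, we have $\pi_0(H\le0)\ge1/(N+1)$. Thus $\pi_0(H\ge E-W)\le Cd^2w_0(E)$, and this bound persists at every $\beta\ge0$.

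\emph{Low energies, $E\le-N+\eta d$.} For a small constant $\eta$, \eqref{eq:blocks} shows that $E\le\pi(H\mid\omega)$ for every $\omega$. Proposition \ref{prop:sum} applies conditionally on $\omega$.

\emph{Intermediate energies.} We have $u(0)=0$. Since the entropy of $\pi_{\beta'}$ is at most $d\log2$, we also have $u(\beta')\le-N+d/\beta'$. So $E=u(\beta')$ for some $\beta'\in[0,1/\eta]$, and monotonicity gives $p(E)\le w_\beta(E)/w_{\beta'}(E)$. By Proposition \ref{prop:local}(1), with $t$ a large multiple of $\sqrt{\log d}$, it remains to show that
\begin{equation}\label{eq:ferro}
\pi_{\beta'}\big(|H-E|\le C\sqrt{d\log d}\big)\ge d^{-C}.
\end{equation}
If $\beta'\le1/(2\Delta)$, Glauber dynamics has gap at least $c/d$ \citep[Theorem 15.1]{LP}. Then $\sigma^2(\beta')\le Cd$, and Chebyshev's inequality gives \eqref{eq:ferro}.

Otherwise, sample $x$ from $\pi_{\beta'}$ and retain each of its $(N-H(x))/2$ agreeing edges independently with probability $r=1-e^{-2\beta'}\ge c$. The retained set has the random-cluster law with cluster weight $2$. The single-edge dynamics for this law has spectral gap at least $d^{-C}$ \citep{GJ}. Let $Y$ be the number of retained edges. If $\Prob(|Y-\E Y|\le1)<1/2$, then $\{Y>\E Y\}$ and its complement both have probability at least $1/(4N)$. The stationary flow between them is at most $\Prob(|Y-\E Y|\le1)$. So in all cases $\Prob(|Y-\E Y|\le1)\ge d^{-C_1}$ for a constant $C_1$. By Hoeffding's inequality, $|Y-r(N-H)/2|\le C\sqrt{d\log d}$ except with probability $d^{-C_1}/2$. Since $\E Y=r(N-E)/2$, we obtain \eqref{eq:ferro}.
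\end{proof}

\subsection{Spin glasses at most temperatures}

The following statement needs no thermodynamic assumption and holds for every realization of the couplings. It concerns the stationary chain and not the worst starting point.

\begin{theorem}\label{thm:glass}
Let $H$ be any lattice or Ising Hamiltonian, let $\psi$ be good, and fix $\varepsilon\in(0,1)$. For all $\beta\in[0,B]$ outside a set of Lebesgue measure at most $\varepsilon$,
\[
\Var_\pi(\oP^{\,t}f)\le\varepsilon\qquad\text{for all }\norm f_\infty\le1\text{ and }t\ge Cd .
\]
\end{theorem}

\begin{proof}
We have $\int_0^B\sigma^2(\beta)\,d\beta=u(0)-u(B)\le\Delta d$. So $\sigma^2\le\Delta d/\varepsilon$ outside a set of measure at most $\varepsilon$. Fix such a $\beta$, a class $\Cl$, and the interval $J=[u-A\sqrt d,u+A\sqrt d]$. By Propositions \ref{prop:window} and \ref{prop:local}(1), the $\mathcal O(\sqrt d)$ conductances of $\Cl$ inside $J$ are all at least $c_A/\sqrt d$. By Cauchy--Schwarz, the squared oscillation of any $h$ on $\Cl\cap J$ is at most $C_Ad\,\mathcal B_\Cl(h)$.

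Apply \eqref{eq:reduce} with $h(E)=\pi(f\mid\X_E)$, and use Chebyshev's inequality outside $J$. For $\norm f_\infty\le1$ this gives
\[
\Var_\pi(f)\le C_Ad\,\oD(f)+C/(\varepsilon A^2).
\]
Choose $A$ so that the last term is at most $\varepsilon/2$. By laziness, $\Var_\pi(\oP f)\le\Var_\pi(f)-\oD(f)$. Hence $\Var_\pi(\oP^{\,t}f)$ drops by at least $\varepsilon/(2C_Ad)$ per step for as long as it exceeds $\varepsilon$.
\end{proof}

\section{Tuning $Q$ in polynomial time}\label{sec:tune}

\subsection{Tuning $Q$ via approximate counting}

Order the sites, and let $N(E;x_1\dots x_j)$ be the number of configurations of energy $E$ with a given prefix. A \emph{counting routine} is a deterministic algorithm that returns rationals $\widehat N$ of polynomial length with $e^{-1/(8d)}N\le\widehat N\le e^{1/(8d)}N$. A fully polynomial randomized approximation scheme yields such a routine with high probability, after amplifying it and fixing its random bits.

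\begin{theorem}\label{thm:tune}
Given a counting routine, every seed of $\mathcal O(d^2)$ bits defines an involution $\psi\in\Psi(H)$ that can be evaluated with polynomially many operations and calls to the routine. For a uniformly random seed, $\psi$ is good with probability at least $1-2^{-d}$.
\end{theorem}

Thus $\psi$ preserves $H$ exactly, although the counts are approximate.

\begin{proof}
Fix a level $\X_E$ of size $n$.

\emph{Step 1: an expander on the level.} Define a probability mass on $\X_E$ by
\[
\nu(x):=\prod_{j=1}^d\frac{\widehat N(E;x_1\dots x_j)}{\sum_a\widehat N(E;x_1\dots x_{j-1}a)}\in\Big[\frac{e^{-1/4}}n,\frac{e^{1/4}}n\Big].
\]
Let $F(x)=\sum_{y<x}\nu(y)$, in lexicographic order. Going through the coordinates one at a time, we can compute $F(x)$. In the same way we can find the $x$ for which $[F(x),F(x)+\nu(x))$ contains a given rational.

Put $k=\max\{1,\lfloor(\widehat N(E;\emptyset)/2)^{1/2}\rfloor\}$ and divide $[0,1)$ into $k^2$ equal half-open cells. By the bounds on $\nu$, each cell contains between $1$ and $12$ of the points $F(x)$. The corresponding states can be listed in polynomial time.

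Identify the cells with the vertices of the explicit $8$-regular expander on $\mathbb Z_k^2$ \citep[Section 8]{HLW}. Join two distinct states if their cells are equal or adjacent. The resulting graph has degrees less than $2^7$. Its Laplacian is $\mathcal L=\sum_ea_ea_e^T$, where $a_e=e_x-e_y$ for $e=\{x,y\}$. Comparing each state with one representative of its cell shows that $\mathcal L$ is bounded below on $\mathbf 1^\perp$ by an absolute constant. Hence $T_E:=I-2^{-14}\mathcal L$ satisfies the first condition in \eqref{eq:criterion} for an absolute $\rho$.

\emph{Step 2: a random matching in the expander.} Give each state a uniform label in $\{1,\dots,2^7\}$. A state with label $i$ points to its $i$-th neighbour, if there is one. Let $\psi$ exchange two states that point to each other, and fix all other states. If $\chi_e$ indicates that the ends of $e$ are exchanged, then $Q_E=I-\sum_e\chi_ea_ea_e^T$ and $\E Q_E=T_E$.

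Suppose first that the labels are independent, and put $X=K_E^T(Q_E-T_E)K_E$. Resampling each label at rate $1$ gives a chain with spectral gap $1$. Resampling the label of $x$ changes at most two indicators, both on edges at $x$. By \eqref{eq:Knorm}, the squared increment of $X$ is bounded by $Cd^{-4}\sum_{e\ni x}K_E^Ta_ea_e^TK_E$. Since $\norm{K_E^T\mathcal LK_E}\le C$, inequality \eqref{eq:HT} holds with $v=Cd^{-4}$. Integrating it gives
\begin{equation}\label{eq:trace}
\E\,\mathrm{Tr}(X^{2d})\le q^d\,\E\norm X^{2d}\le6q^{2d}(2d)!\,v^d\le(C/d^2)^d .
\end{equation}

\emph{Step 3: a short seed.} The trace in \eqref{eq:trace} is a linear combination of products of at most $2d$ indicators. So \eqref{eq:trace} remains true for $4d$-wise independent labels. To generate them, embed $\X$ in a field of size $2^{\mathcal O(d)}$, evaluate a uniformly random polynomial of degree less than $4d$, and keep seven bits. By Markov's inequality, $\Prob(\norm X>d^{-1/2})\le(C/d)^d$. A union bound over the levels and Proposition \ref{prop:criterion} finish the proof.
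\end{proof}

\begin{corollary}\label{cor:planar}
Let $H$ be an Ising Hamiltonian on a connected graph embedded in the plane or the torus. In randomized polynomial time one can construct an involution in $\Psi(H)$ that can be evaluated in polynomial time and is good with probability at least $1-2^{-d}$.
\end{corollary}

\begin{proof}
Order the sites so that every prefix is connected. Given the spins on a prefix, change the signs of couplings so that these spins all become $+1$, and contract the prefix to one vertex. The resulting graph embeds in the same surface. Then $N(E;\cdot)$ is a coefficient of the generating polynomial of its weighted cuts. For bounded genus and polynomially bounded integer weights, this polynomial can be computed exactly in polynomial time \citep{GLV}.
\end{proof}

In particular, Theorem \ref{thm:ising}, and Theorem \ref{thm:glass} for the two-dimensional $\pm J$ Edwards--Anderson model, hold for involutions computable in polynomial time.

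\subsection{A computational obstruction}

\begin{proposition}\label{prop:hard}
Let $\Delta=6$ and let $B$ be a sufficiently large constant. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, for every Ising Hamiltonian and with probability at least $2/3$, a circuit computing a good involution.
\end{proposition}

\begin{proof}
Take a cubic graph on $n$ vertices with couplings $-1$. Add $n^2$ disjoint edges with coupling $1$, and let $\beta=B$. Given the spins of the cubic graph, $H$ is a sum of independent variables whose mean is within $3\sqrt d$ of $u$. Also $\sigma^2\le Cd$. Proposition \ref{prop:sum} for $|E-u|\ge3\sqrt d$, and Proposition \ref{prop:local}(1) for the other $E$, give $p(E)\le Cd\,w(E)$. By Proposition \ref{prop:LS}, any good involution gives polynomial mixing.

A circuit for such an involution would let us sample approximately from the antiferromagnet on the cubic graph. Except with probability $2^ne^{-2n}$, an exact sample is a cut within $n/B$ of the maximum, and the maximum is at least $3n/4$. Since the maximum cut of a cubic graph is NP-hard to approximate within some constant factor \citep{AK}, for large $B$ this gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
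\end{proof}

\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:shift}}

We first find $E_0$ and a constant $r$ with the following property. If $H(x)\le E_0$, then for at least $cd$ sites $v$ the energy can be raised by changing spins within distance $r$ of $v$. The same argument applied to $-H$ shows that it can likewise be lowered if $H(x)\ge E_0$.

For a lattice Hamiltonian let $E_0=(\min H+\max H)/2$. By \eqref{eq:blocks}, $\max H-H(x)\ge c_0d$ for a constant $c_0$. Delete at most $\varepsilon d$ sites, where $\varepsilon=c_0/(2\Delta)$. Let $y$ agree with $x$ on the deleted sites and with a maximizer of $H$ elsewhere. Then $H(y)-H(x)\ge c_0d/2$. This difference is the sum of the increments obtained by rewriting one component of $x$ at a time, and each increment is at most $\Delta R(\varepsilon)$. So at least $cd$ of them are positive, and we take $r=R(\varepsilon)$.

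For an Ising Hamiltonian let $E_0=0$ and $r=1$. Let $\delta_v$ be the increment from flipping $v$, so that $\sum_v\delta_v=-4H(x)\ge0$. Suppose that fewer than $\varepsilon d$ sites have $\delta_v>0$. Then at most $(\Delta+1)\varepsilon d$ sites have $\delta_v\ne0$, and $H(x)\ge-\Delta\varepsilon d/4$. Call an edge violated if $J_{vv'}x_vx_{v'}<0$. There are no isolated sites, so the violated edges have total weight
\[
\tfrac12\Big(\sum|J_{vv'}|+H(x)\Big)\ge\frac d4-\frac{\Delta\varepsilon d}8 .
\]
For small $\varepsilon$, at least $cd$ violated edges therefore have $\delta_v=\delta_{v'}=0$. Flipping both ends of such an edge raises the energy by $\delta_v+\delta_{v'}-4J_{vv'}x_vx_{v'}>0$.

We now construct $K$. A \emph{move} consists of a site together with an old and a new pattern on the ball of radius $r$ around it. There are at most $Cd$ moves, and each changes $H$ by at most an integer constant $a_0$. Put $\ell=4\cdot a_0!$.

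Let $H(x)\le E_0$. By pigeonhole and greedy selection, there are $1\le a\le a_0$ and a list of at least $cd$ moves at $x$, each raising $H$ by exactly $a$, with centres at mutual distance more than $2r+1$. Draw a uniform ordered tuple of $j=\ell/a\ge4$ distinct moves from the list and perform them. Let $K(x,\cdot)$ be the law of the result. For $H(x)>E_0$ use lowering moves.

Each $j$-tuple has probability at most $Cd^{-j}$. The states $x$ and $y$ determine the tuple up to order, which gives the first bound in \eqref{eq:K}. The endpoint $y$ and the tuple determine $x$, and there are at most $(Cd)^j$ tuples for each $j\le\ell$. This gives the second bound, and hence $|\X_E|\le C|\X_{E'}|$ and $m(E')\ge c\,m(E)$.

For the third bound, perform each move one spin at a time in a fixed order. This gives a path of bounded length, along which $\pi$ varies by a bounded factor. A step $z\sim z'$, its position in the path and the tuple together determine $x$. One of the moves must contain the site where $z$ and $z'$ differ, which leaves at most $Cd^{j-1}$ tuples. So the probability of using a given step, summed over all $x$, is at most $C/d$. The Cauchy--Schwarz inequality along the path completes the proof. \qed

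\subsection{Proof of Proposition \ref{prop:class}}

For $a\in\mathbb Z_\ell$, let $V_a$ be the set of sites at which some single spin change has increment $a$ modulo $\ell$. Put $D=2\ell^2(\Delta+1)^2$. By pigeonhole, there is $0\le i\le\ell$ such that no $|V_a|$ lies in $(D^i,D^{i+1}]$. Call $a$ \emph{common} if $|V_a|>D^{i+1}$. Let $S_0$ be the union of the other sets $V_a$, so that $|S_0|\le\ell D^i$.

For each common $a$, choose greedily $\ell$ sites of $V_a$, so that the closed neighbourhoods of all chosen sites are disjoint from each other and from $S_0$. Let $S$ be the union of $S_0$ and these neighbourhoods.

Given $x$, take any $x'$ with $H(x')\in\Cl$. Copy $x'$ onto $S_0$. Around each site chosen for $a$, write a pattern from which one change at the centre has increment $a$. The resulting state differs from $x'$ only outside $S_0$, where every increment is common. So $H(x')$ minus its energy is congruent to $\sum k_aa$, summed over common $a$, with $0\le k_a<\ell$. Changing $k_a$ centres of each type gives a state with energy in $\Cl$. This defines $\theta$ outside $\{H\in\Cl\}$.

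The map $\theta$ is at most $q^{|S|}$-to-one and changes $\pi$ by a bounded factor. This gives the first two bounds in \eqref{eq:theta}. For the third, join $x$ to $\theta(x)$ by at most $|S|$ steps inside $S$. Each step is used by at most $q^{|S|}$ states $x$. \qed

\subsection{Proof of Proposition \ref{prop:LS}}

We first show that $\phi(p_\Cl(E))\le C\Lambda\kappa(E)$. If $p_\Cl(E)\le2p(\widetilde E)$, this follows from the hypothesis and Proposition \ref{prop:window}. Otherwise that proposition gives $p_\Cl(E)\le C\kappa(E)$, and we use $\phi(y)\le C\sqrt d\,y$. Since $m(\Cl)\ge c$, the inequality persists when $m$ is normalized to a probability mass $\nu$ on $\Cl$ and $\kappa$ is rescaled accordingly.

Index $\Cl$ by consecutive integers, with a median of $\nu$ at $0$. Put $y_i=\nu([i,\infty))$, and let $\kappa_i$ be the conductance of $\{i-1,i\}$. By \citet{Mic}, $\Ent_\nu(h^2)\le C\max\{B_+,B_-\}\sum_i\kappa_i(h_i-h_{i-1})^2$, where
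\[
B_+=\sup_{j\ge1}\ y_j\log(1/y_j)\sum_{i=1}^j\kappa_i^{-1}
\]
and $B_-$ is defined symmetrically. For $i\ge1$ we have $\kappa_i\le\min\{y_i,y_{i-1}-y_i\}$ and $\phi(y_i)\le C\Lambda\kappa_i$. The intervals $[y_i,y_i+\kappa_i)$ are thus disjoint, and $\phi\le2\phi(y_i)$ on the $i$-th one. Consequently,
\[
\sum_{i=1}^j\frac1{\kappa_i}\le C\Lambda^2\sum_{i=1}^j\frac{\kappa_i}{\phi(y_i)^2}\le C\Lambda^2\int_{y_j}^1\frac{dy}{y^2\log(e/y)}\le\frac{C\Lambda^2}{y_j\log(e/y_j)} .
\]
Hence $B_\pm\le C\Lambda^2$. Each class therefore satisfies a log-Sobolev inequality, and so a Poincar\'e inequality, with constant $C\Lambda^2$. By \eqref{eq:reduce}, $\Var_\pi(f)\le C\Lambda^2\oD(f)$ for all $f$.

For the entropy we may assume $f\ge0$. Put $h(E)=\pi(f^2\mid\X_E)^{1/2}$ and $g=\pi(f^2\mid H\bmod\ell)^{1/2}$. Since $(h(E)-\pi(f\mid\X_E))^2\le\Var_\pi(f\mid\X_E)$, the bounds \eqref{eq:reduce} apply to this $h$. The chain rule gives
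\[
\Ent_\pi(f^2)=\pi\big(\Ent_\pi(f^2\mid H)\big)+\sum_\Cl m(\Cl)\Ent_{\nu_\Cl}(h^2)+\Ent_\pi(g^2).
\]
The middle term is at most $C\Lambda^2\oD(f)$. For the other two, recall that $\Ent_\mu(F^2)\le C\log(e/\min\mu)\Var_\mu(F)$ for any positive probability mass $\mu$ on a finite set \citep[Theorem A.1]{DSC}. By \eqref{eq:good}, the first term is at most $Cd\,\oD(f)$. The third is at most $C\Var_\pi(g)$, because every class has mass at least $c$. Finally $\Var_\pi(g)\le\Var_\pi(f)$, since $\pi(g^2)=\pi(f^2)$ and $\pi(g)\ge\pi(f)$. \qed

\subsection{Proof of Proposition \ref{prop:sum}}

Let $\varsigma^2=\Var Y$. By the Berry--Esseen theorem, the Kolmogorov distance from $Y$ to the matching normal law is at most $W/(10\varsigma)$. Hence
\begin{equation}\label{eq:central}
\sup_E\Prob(|Y-E|\le W)\le\min\{1,W/\varsigma\}\le25\,\Prob(|Y-\E Y|\le W).
\end{equation}
For the second inequality, use Chebyshev's inequality if $\varsigma\le W/2$. Otherwise the normal mass of the central window is at least $0.24W/\varsigma$. Exponential tilting preserves independence, so \eqref{eq:central} holds under every tilt $e^{sY}$.

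Let $\E Y\le E<\max Y$, and choose $s\ge0$ so that the tilted mean is $E$. All tilted variances are at most $W^2d$, so $s\ge(E-\E Y)/(W^2d)$. Cover $(E+W,\max Y]$ by at most $d$ consecutive windows. Then \eqref{eq:central} gives
\[
\frac{\Prob(Y\ge E-W)}{\Prob(|Y-E|\le W)}\le1+25\sum_{j=0}^{d-1}e^{-2sWj}\le\frac{Cd}{1+E-\E Y}.
\]
For $E\ge\max Y$ the two events coincide, and they are empty unless $E-\E Y\le Cd$. \qed

\subsection{Proof of Proposition \ref{prop:local}}

Condition on the spins $\omega$ outside the blocks, and let $\mu_\omega=\pi(H\mid\omega)$. With $z=|E-\mu_\omega|/\sqrt d$, we claim that
\begin{equation}\label{eq:gauss}
c\,d^{-1/2}e^{-Cz^2}\mathbf 1_{\{z\le c\sqrt d\}}\le\pi(|H-E|\le W\mid\omega)\le Cd^{-1/2}e^{-cz^2}.
\end{equation}
Under tilts with $|s|\le1$ the conditional variance has order $d$, by \eqref{eq:blocks}. So $\chi(s):=\log\pi(e^{s(H-\mu_\omega)}\mid\omega)$ lies in $[0,Cs^2d]$. Up to a bounded factor, the probability in \eqref{eq:gauss} is $e^{\chi(s)-s(E-\mu_\omega)}$ times its tilted counterpart. For the lower bound, choose $s$ with tilted mean $E$, so that $|s|\le Cz/\sqrt d$. For the upper bound we may assume $|E-\mu_\omega|\le Cd$, and we take $s=\varepsilon(E-\mu_\omega)/d$ for a small constant $\varepsilon$. In both cases \eqref{eq:central} gives the claim.

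Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\pi(|H-\mu_\omega|\ge t\sqrt d\mid\omega)\le2e^{-ct^2}.
\end{equation}
So $|\mu_\omega-E|\le2t\sqrt d$ with probability at least $\pi(|H-E|\le t\sqrt d)-2e^{-ct^2}$. With \eqref{eq:gauss} this proves item 1. Its last assertion follows from Chebyshev's inequality with a large constant $t$.

Now assume \eqref{eq:BE}. An interval of length $\mathcal O(\sqrt d)$ contains $H$ with probability at most $C\sqrt d/\sigma$. By \eqref{eq:hoeffding}, the same is true of $\mu_\omega$. Summing the upper bound in \eqref{eq:gauss} over such intervals gives $w(E)\le C/\sigma$.

Put $t_1=10A$. Then $\pi(|H-u|\le t_1\sqrt d)\ge c_1\sqrt d/\sigma$ for a constant $c_1$. This follows from Chebyshev's inequality and \eqref{eq:blocks} if $2\sigma\le t_1\sqrt d$, and from \eqref{eq:BE} otherwise. By \eqref{eq:hoeffding}, the $\omega$ with $|\mu_\omega-u|>t\sqrt d$ contribute at most $C(\sqrt d/\sigma)\sum_{j\ge t}e^{-c(j-t_1)^2}$ to this probability. For a large integer constant $t$, this is less than half of the lower bound. Thus $\pi(|\mu_\omega-u|\le t\sqrt d)\ge c\sqrt d/\sigma$, and \eqref{eq:gauss} gives $w(u)\ge c/\sigma$. \qed

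\subsection{Proof of Proposition \ref{prop:kaufman}}

Put $z=\sinh2\beta$ and $\gamma_0=2\beta+\log\tanh\beta$. For $-L<j\le L$ let $s_j=|\sin(\pi j/2L)|$, so that $s_j\asymp|j|/L$. For $j\ne0$ define $\gamma_j>0$ by
\begin{equation}\label{eq:gamma}
\sinh^2(\gamma_j/2)=\sinh^2(\gamma_0/2)+s_j^2=\frac{(z-1)^2}{2z}+s_j^2 .
\end{equation}
The formula of \citet{Kau}, in the form used by \citet{FF}, is
\[
Z=\tfrac12(2z)^{d/2}\Big(\prod_{j\text{ odd}}2\cosh\tfrac{L\gamma_j}2+\prod_{j\text{ odd}}2\sinh\tfrac{L\gamma_j}2+\prod_{j\text{ even}}2\cosh\tfrac{L\gamma_j}2+\prod_{j\text{ even}}2\sinh\tfrac{L\gamma_j}2\Big).
\]
The product of $2(\cosh\gamma-\cos(\pi k/L))$ over odd $k\in(-L,L]$ is $4\cosh^2(L\gamma/2)$, and over even $k$ it is $4\sinh^2(L\gamma/2)$. It follows that the second and third products above are equal, and that
\[
Z=2^{d-1}G\prod_{j,k\text{ odd}}F_{jk}^{1/2},\qquad F_{jk}:=(z-1)^2+2z(s_j^2+s_k^2),\qquad G:=1+2T_o+T_oT_e .
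\]
Here $T_o$ and $T_e$ are the products of $\tanh(L\gamma_j/2)$ over odd and even $j$. For real $\beta$ we have $G\ge1$.

Fix a real $\beta$ in the compact set, and continue these functions to the complex disc of radius $\varepsilon/L$ around it. Both $\gamma_0$ and $\sinh(\gamma_0/2)$ have imaginary part $\mathcal O(\varepsilon/L)$ there. For small $\varepsilon$ this gives $|\tanh(L\gamma_0/2)|\le1$. For $j\ne0$, the right side of \eqref{eq:gamma} has real part at least $s_j^2/2$. So $\gamma_j$ is analytic with $\operatorname{Re}\gamma_j\ge c|j|/L$, and $|\tanh(L\gamma_j/2)|\le\coth(c|j|/2)$. Thus $G$ is analytic and uniformly bounded. After decreasing $\varepsilon$, so is $\log G$. By Cauchy's estimates on a smaller disc, its $i$-th derivative is $\mathcal O(L^i)$ for $i\le3$.

As a polynomial in $z$, $F_{jk}$ has two conjugate zeros on the unit circle. Each lies at distance $F_{jk}(\beta)^{1/2}$ from the real point $\sinh2\beta$, and
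\[
F_{jk}(\beta)\asymp(\beta-\beta_c)^2+(j^2+k^2)/L^2 .
\]
For small $\varepsilon$ and $i\le3$, the $i$-th derivative of $\log F_{jk}$ on the disc is therefore $\mathcal O(F_{jk}(\beta)^{-i/2})$. Summing over odd $j,k$ gives the stated upper bound on $\sigma^2=(\log Z)''$. It also gives $(\log Z)'''=\mathcal O(L^3)$ throughout the disc. At $z=1$ we have $\partial_z\log F_{jk}=1$ and $\partial_z^2\log F_{jk}=2/F_{jk}-1$. Hence
\[
\sigma^2(\beta_c)\ge c\sum_{j,k\text{ odd}}F_{jk}^{-1}-CL^2\ge cd\log d .
\]

Finally, for real $|s|\le\varepsilon/L$, Taylor's formula gives $\pi(e^{is(H-u)})=\exp(-\sigma^2s^2/2+\mathcal O(L^3|s|^3))$. Since $\sigma^2\ge cL^2$, for small $\varepsilon$ this differs from $e^{-\sigma^2s^2/2}$ by at most $CL^3|s|^3e^{-\sigma^2s^2/4}$. Esseen's smoothing inequality bounds the left side of \eqref{eq:BE} by $CL^3/\sigma^3+CL/\sigma\le C'\sqrt d/\sigma$. \qed

\section{Appendix: list of commonly used notations}

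\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$d,\ q,\ \Delta$ & Number of sites, number of spin values, bound on degrees and increments\\
$u(\beta),\ \sigma^2(\beta)$ & Mean and variance of $H$ under $\pi_\beta$\\
$\X_E,\ m(E)$ & Energy level and its mass\\
$\Psi(H)$ & Set of energy-preserving involutions\\
$\oP,\ \oD$ & Projection sampler \eqref{eq:intro} and its Dirichlet form\\
$K,\ \ell,\ E_0$ & Shift kernel, its energy shift, and the energy where its direction changes\\
$\Cl,\ \theta,\ \kappa$ & Class of energies modulo $\ell$, map into the class, conductances\\
$w(E),\ p(E)$ & Window mass and tail mass at $E$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
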